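# Approximate Solution of Fixed-size Risk-sensitive Markov Decision Processes in Time Polylogarithmic in the Effective Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision processes (MDPs) with exponential utility can require nonstationary policies, and existing methods compute such policies one period at a time. Their running time grows at least like $1/(1-\beta)$, where $\beta$ is the discount factor. We make this dependence polylogarithmic when the numbers of states and actions are fixed. For rational data and a risk parameter $\gamma$ of either sign, we compute an $\epsilon$-optimal policy and an $\epsilon$-approximation of the optimal certainty equivalent. The running time is polynomial in the input length, $\log(1/\epsilon)$ and $|\gamma|\|c\|$, where $\|c\|$ is the largest one-period cost. No irreducibility, aperiodicity or genericity is assumed. The policy has polynomially many phases, each periodic with a period that depends only on the number of states. The degree of the polynomial grows very quickly with the size of the model.

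## 1 Introduction

A risk-sensitive Markov decision process (RMDP) ranks policies by the expected exponential utility of their total cost, a criterion introduced by Howard and Matheson [10]. Under discounting, the risk parameter that matters in period $i$ is $\gamma\beta^i$. The optimal decision can therefore change with time although the model does not [5, 11].

A risk-neutral discounted MDP is a single linear program [15], so its solution time is polynomial in $\log(1/(1-\beta))$. To our knowledge, no such bound is known for RMDPs, even with a fixed number of states. Bäuerle and Rieder [3] solve RMDPs on an enlarged, continuous state space. Zhang, Sinha, Hemmati and Schaefer [18] give value iteration, linear programming and policy iteration methods with explicit stopping conditions. These methods unroll the Bellman equation over order $\log(1/\epsilon)/(1-\beta)$ periods or more. Hau, Petrik and Ghavamzadeh [8] roughly halve the truncation horizon by appending a risk-neutral tail. Jaquette's theorem [11], reproved by Bäuerle, Pitera and Stettner [2], shows that some optimal policy is eventually stationary. It does not say how complicated that policy is beforehand.

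The closest earlier results concern other models. Tseng [17] solves stationary risk-neutral finite-horizon MDPs with logarithmic dependence on the horizon, under a stability assumption. Balaji et al. [1] show that solving such problems exactly is EXPTIME-complete in general. Sussmann [16] bounds the number of switches along trajectories of piecewise analytic vector fields on compact time intervals.

Three features make RMDPs different. The Bellman operator changes in every period. Its matrices are not stochastic, and the values of two states can differ by a factor exponential in $1/(1-\beta)$. Finally, periodic chains can make the optimal decision alternate for a long time.

**Contributions:** All of our results are for fixed numbers of states and actions.

- We solve discounted RMDPs to accuracy $\epsilon$ in time polynomial in the input length, $\log(1/\epsilon)$ and $|\gamma|\|c\|$ (Theorem 1). In particular, for a given model and risk parameter, the time is polynomial in the number of digits of $\beta$ and $\epsilon$.
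- We show that the same polynomial bound holds for the number of periodic phases of an $\epsilon$-optimal policy.
- We obtain both results from a general algorithm for Bellman recursions whose nonnegative matrices depend polynomially on time and whose values change by a bounded factor per step (Theorem 2).

The main idea is a stopping condition. If the same decisions keep displacing one another, then after polynomially many rounds they must have become indistinguishable, and any one of them can be used for a long time.

## 2 Infinite-horizon RMDPs

In this section, we state the main result and reduce it to a statement about matrix recursions. Proofs omitted from the text are in the appendices.

### 2.1 Problem Definition

We use the model of [18]. There are at most $d$ states and $m$ actions, transition probabilities $P^a(x,y)$, costs $0\le c(x,a)\le\|c\|$, a discount factor $\beta\in(0,1)$ and a risk parameter $\gamma\ne0$. A policy $\boldsymbol\pi$ has value and certainty equivalent

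$$v^{\boldsymbol\pi}(x;\gamma)=\mathbb E_x\Big[\operatorname{sgn}(\gamma)\exp\Big(\gamma\sum_{i\ge0}\beta^ic(x_i,a_i)\Big)\Big],\qquad J^{\boldsymbol\pi}(x)=\frac1\gamma\log|v^{\boldsymbol\pi}(x;\gamma)|.$$

Both are minimized by the same policies. The minima are denoted by $v^*$ and $J^*$.

**Theorem 1.** *Fix $d$ and $m$. There are an integer $q=q(d)$ and a deterministic algorithm with the following properties. Given an RMDP with rational data and a rational $\epsilon>0$, it returns a deterministic Markov policy $\boldsymbol\pi$ and numbers $\hat J(x)$ such that*

$$J^{\boldsymbol\pi}(x)\le J^*(x)+\epsilon\quad\text{and}\quad|\hat J(x)-J^*(x)|\le\epsilon\qquad\text{for all }x.$$

*The policy is given as a finite list of time intervals, on each of which it repeats a sequence of $q$ decision rules. The running time is polynomial in the binary length of the input and in $|\gamma|\|c\|$.*

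The parameter $|\gamma|\|c\|$ is the largest absolute logarithm of a one-period multiplier $e^{\gamma c(x,a)}$. It does not involve $\beta$.

### 2.2 Bellman Equations

Let $\operatorname{opt}$ mean $\min$ if $\gamma>0$ and $\max$ if $\gamma<0$. The Bellman equations [18, Theorem 1] read

$$|v^*(x;\gamma)|=\operatorname*{opt}_a\ e^{\gamma c(x,a)}\sum_yP^a(x,y)\,|v^*(y;\gamma\beta)|.\tag{1}$$

We study a more general recursion, with time running in the direction of the computation. A *program of size $B$* consists of a horizon $N\le2^B$, a choice of $\operatorname{opt}$, a positive starting vector given by its logarithm, and at most $m$ nonzero rows for each state. Every entry of a row is a rational polynomial in $t$ that either vanishes identically or takes values in $[2^{-B},2^B]$ on $[0,N]$. The description, including all coefficients, has at most $B$ bits.

A decision rule $a$ selects one row per state and gives a matrix $M^a(t)$. The *optimal trajectory* is

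$$\bar v_{t+1}=\operatorname*{opt}_aM^a(t)\,\bar v_t .\tag{2}$$

Logarithms, optima and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. The program is *regular* if $\|\log\bar v_{t+1}-\log\bar v_t\|\le B$ for all $t$. All maps in (2) are monotone and homogeneous. They are therefore nonexpansive for the distance $\|\log v-\log v'\|$, and errors in this distance at most add up.

We use the following known result. Convergence is proved in [12, Chapter 4], and the bound on the period follows from [13].

**Fact 1.** *Every bounded orbit of a maximum-norm nonexpansive self-map of a closed subset of $\mathbb R^n$ converges to a periodic orbit of period at most $3^n$.*

Table 1 fixes our terminology. We take $N$ to be a multiple of $q$, and $B$ to exceed a large constant.

**Table 1: Table of Notation**

| Symbol or term | Description |
|---|---|
| $n,\ L,\ q$ | $n=3^d$, $L=(3^n)!$, $q=L^d$ |
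| $C,\ c,\ O(\cdot)$ | Positive constants depending only on $d,m$; they may change between lines |
| polynomial | At most $B^{C}$ |
| block | $q$ consecutive steps starting at a multiple of $q$ |
| word $\sigma$ | A sequence of $q$ decision rules |
| $M^\sigma(t)$ | The product of the matrices of $\sigma$, started at time $t$ |
| $\delta$-greedy at $(t,v)$ | $\lVert\log M^\sigma(t)v-\log\operatorname{opt}_{\sigma'}M^{\sigma'}(t)v\rVert\le\delta$; *greedy* means $\delta=0$ |
| schedule | One word for each block; it generates a trajectory at block times |
| piece | An interval of blocks on which a schedule repeats one word |

A greedy word always exists, by dynamic programming. A schedule is $\delta$-greedy if each of its words is $\delta$-greedy along its own trajectory.

**Theorem 2.** *Fix $d$ and $m$. Given a regular program of size $B$, one can compute in polynomial time a schedule with polynomially many pieces whose trajectory satisfies $\|\log v_N-\log\bar v_N\|\le2^{-B}$. One can also compute $\log v_N$ to accuracy $2^{-B}$.*

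*Proof of Theorem 1.* Put $\xi=\min(1,|\gamma|\epsilon)$. Choose a multiple $N$ of $q$ with $|\gamma|\beta^N\|c\|/(1-\beta)\le\xi/8$ and with $N\log(1/\beta)$ polynomial in the input length. Ignoring costs from period $N$ on changes the logarithm of every policy's value by at most $\xi/8$. The truncated problem is (2) with starting vector $\mathbf 1$ and entries $\exp(\gamma\beta^{N-1-t}c(x,a))P^a(x,y)$.

Cut $[0,N]$ at block times into polynomially many intervals of length at most $1/((1+|\gamma|\|c\|)\log(1/\beta))$. If this length is below $q$, then $N$ is polynomial and ordinary backward induction suffices. On a complex disc whose radius is four times this length, each exponent varies by $O(1)$. Taylor polynomials of degree $O(\log(N/\xi))$ therefore approximate the entries on each interval with relative error $\xi/(32N)$.

Discounted costs lie in $[0,\|c\|/(1-\beta)]$. Hence replacing $\gamma\beta^i$ by $\gamma\beta^{i+1}$ changes $\log|v^*|$ by at most $|\gamma|\|c\|$. Each interval thus gives a regular program, of size polynomial in the input length and $|\gamma|\|c\|$.

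Apply Theorem 2 to these programs in turn, with $B$ so large that its errors total at most $\xi/8$. Reverse the schedule and append any stationary rule. The total logarithmic error is less than $\xi$. Dividing by $|\gamma|$ finishes the proof. □

**Remark 1.** A trajectory always means the exact trajectory of the schedule chosen so far. The algorithms approximate it to polynomially many bits. Their threshold tests need only be approximate. For example, a test for being $\delta$-greedy may reject any word that is not $\delta/2$-greedy. This affects only constants.

## 3 Oscillation of Value Iterates

In this section, we state two lemmas that limit oscillation. The first says that an almost nonexpansive motion that keeps returning must slow down.

**Lemma 1.** *Let $y_t\in\mathbb R^n$ be defined on an integer interval of length at most $2^B$, and put $a_k(t)=\|y_{t+k}-y_t\|$. Let $\Lambda\ge1$ and $0<\vartheta\le1/2$. Suppose that:*

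*(i) $a_L\le V$, and $a_k(t)\le a_k(s)+k\kappa$ whenever $s\le t$;*

*(ii) the interval begins with at least $C(B\Lambda/\vartheta)^4$ consecutive subintervals, called rounds, each of length at least $L$;*

*(iii) $\|y_{t'}-y_t\|\le\Lambda V(\ell+\ell')+\kappa|t'-t|$ whenever $t,t'$ lie in rounds of lengths $\ell,\ell'$.*

*Then $a_L(t)\le\vartheta V+CB\kappa$ for all $t$ after these rounds.*

Lemma 1 also applies to the seminorm $\operatorname{dist}(\cdot,\mathcal V)$, for any subspace $\mathcal V\subseteq\mathbb R^d$. Indeed, by duality this seminorm is the maximum of the linear forms given by the vertices of a section of the $\ell_1$ ball. Each face of that ball has at most one such vertex in its relative interior, so there are at most $3^d=n$ forms.

Lemma 1 leaves room for an oscillation of period $L$. Lengthening the blocks absorbs it, but might expose a weaker oscillation with a longer period. The second lemma shows that this cannot happen beyond block length $q$. Time is counted in blocks here.

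**Lemma 2.** *Let the entries of a program and a vector function $\xi(t)$ be polynomials of degree at most $D$, where $D\ge1$. Let $v_t\in[1/2,2]^d$ be an $\omega$-greedy trajectory, with $\omega\le c$. Suppose that, for constant vectors $b_0,\dots,b_{L-1}$,*

$$\|v_t-\xi(t)-b_{t\bmod L}\|\le\omega$$

*on $CD^3$ consecutive blocks. Then $\|b_i-b_j\|\le C\omega$ for all $i,j$.*

## 4 Value Iteration for Nearly Stochastic Programs

In this section, we treat words that behave like stochastic matrices. Time is counted in blocks. Let $I$ be an interval of $T\le2^B$ blocks in a program of polynomial size. For complex $z$, put

$$\Phi^\sigma_k(z)=M^\sigma(z+k-1)\cdots M^\sigma(z).$$

A word is *$\eta$-tame* if a stochastic matrix $P_\sigma$ is given such that

$$\|\Phi_k^\sigma(z)-P_\sigma^k\|\le\eta\qquad\text{for }k\le10T,\ \operatorname{dist}(z,I)\le100T.\tag{3}$$

By Cauchy's estimate, the $i$th derivative of $\Phi^\sigma_k$, for $i\ge1$, then has norm at most $i!\,T^{-i}$ within distance $99T$ of $I$.

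**Theorem 3.** *For every constant $c_0$ there is a polynomial $K$ such that the following holds when $\eta$ is a sufficiently small inverse polynomial. Given a set $\mathcal R$ of $\eta$-tame words, one can compute in polynomial time a $2^{-c_0B}$-greedy schedule from $\mathbf 1$, with words in $\mathcal R$ and at most $K$ pieces. It ends at the end of $I$, or at a time when no word of $\mathcal R$ is greedy. Its trajectory stays in $[1/2,2]^d$.*

The *critical scales* $1=\tau_0<\tau_1<\cdots$ are $1$, $T$, and those numbers $1/(1-|\lambda|)\le T$ for which $\lambda$ is an eigenvalue of some $P_\sigma^L$. There are boundedly many of them.

Fix consecutive scales $\tau_-<\tau_+$ and a tolerance $\delta=2^{-c_1B}$, where $c_1$ is a large integer constant. Put $\tau=\lceil B^C\tau_-\rceil$ with $C$ large, and define

$$\Pi_\sigma=\frac1L\sum_{i=0}^{L-1}P_\sigma^{\tau+i},\qquad\nabla x_t=x_{t+L}-x_t.$$

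**Lemma 3.** *Let $\sigma$ be tame, and let $x_{t+1}=M^\sigma(t)x_t$ start at a time $s$ within distance $T$ of $I$. In (a) and (b), assume $\tau\le\tau_+$.*

*(a) $\|P_\sigma^{k+L}-P_\sigma^k\|\le C/\tau_+$ for $k\ge CB\tau_-$.*

*(b) $\|\nabla^kx_t\|\le2(CB/\tau_+)^k\|x_s\|$ for $k\le c_1B$ and $s+\tau\le t\le s+3T$.*

*(c) In polynomial time one can cut $[s,s+T]$ into intervals and approximate $x$ within $\delta\|x_s\|$ by a polynomial on each residue class modulo $L$ of each interval.*

Let $\mu_0\ge\eta$ be an inverse polynomial, to be chosen below. An interval $J_0$ is *good* if $|J_0|>\tau$ and there are a number $T_0$ and matrix polynomials $E^\sigma$ of degree $O(B)$ with the following properties.

- **(W1)** We have $|J_0|/\mu_0\le T_0\le\tau_+/B^2$. On $J_0$,
$$\|E^\sigma(t+1)-M^\sigma(t)E^\sigma(t)\|\le C\delta,\qquad\|E^\sigma(t)-\Pi_\sigma\|\le1/100.$$
- **(W2)** Let $f$ be the derivative of a coordinate of $E^\sigma y-E^{\sigma'}y'$, for any vectors $y,y'$. On every subinterval $J$ with $|J|\ge1$, some polynomial of degree less than $2d$ approximates $f$ within $C(|J|/T_0)\sup_J|f|$. Moreover, $\sup_{J_0}|f|\le C2^{2dB}\sup_J|f|$.

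**Lemma 4.** *An interval of length at most $\tau_+$ can be cut, in polynomial time, into polynomially many windows, each of which is good or has length at most $\tau$.*

Algorithm 1 is recursive in both the scale and the set of words. To *halt* is to report that no word of $\mathcal R$ is greedy at the current time.

---

**Algorithm 1** $\mathsf{Advance}(\mathcal R,j)$, for an interval of length at most $\tau_j$ and tolerance $2^{-c_0B}$

1. If $\mathcal R$ is empty, halt. If $j=0$, test all words on the single block, apply an acceptable one or halt, and return.
2. Cut the interval into windows by Lemma 4, with $(\tau_-,\tau_+)=(\tau_{j-1},\tau_j)$. Process the windows in order. All recursive calls use tolerance $\delta$ and stop at the end of the current window.
3. Cross a window of length at most $\tau$ by repeated calls of $\mathsf{Advance}(\mathcal R,j-1)$. Halt if one of them halts.
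4. On a good window, perform up to $N^*$ *rounds*, each consisting of the following steps.
   - Advance $\tau$ blocks as in Line 3.
   - For each $\sigma\in\mathcal R$, call $\mathsf{Advance}(\mathcal R\setminus\{\sigma\},j)$. When it halts, apply $\sigma$ for one block if $\sigma$ is $\delta$-greedy. Otherwise halt.
5. If $N^*$ rounds are completed, apply one fixed $\pi\in\mathcal R$ until the window ends. Halt if $\pi$ ceases to be $2^{-c_0B}$-greedy.

---

Every completed round has length at least $\tau$ and uses every word of $\mathcal R$. By induction it has at most $K_0$ pieces, where $K_0$ is polynomial and does not depend on $N^*$ or $\mu_0$.

### 4.1 Stopping Condition

The next theorem justifies Line 5.

**Theorem 4.** *There is a polynomial $N^*$ such that the following holds when $\mu_0$ and $\eta$ are sufficiently small inverse polynomials. Suppose that $N^*$ rounds are completed in a good window, with trajectory in $[1/2,2]^d$. Then, along the trajectory of $\pi$ for the rest of the window,*

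$$\|M^\sigma(t)v_t-M^\pi(t)v_t\|\le2^{(2d+6)B}\delta\qquad\text{for all }\sigma\in\mathcal R.\tag{4}$$

*Proof of Theorem 3.* Induct on $j$ and $|\mathcal R|$. Choose $c_1\ge c_0+2d+7$, and then $\tau$, $N^*$ and $\mu_0$, in that order. The halts in Lines 1, 3 and 4 are correct by induction. A halt in Line 5 is correct by (4). Line 5 runs in polynomial time, by Lemma 3(c) and root isolation.

The recursion has bounded depth and polynomial branching. So the running time and the number $K$ of pieces are polynomial, and neither depends on $\eta$. By (3), a piece increases $\|v-\mathbf 1\|$ by at most $\eta\|v\|$. Choosing $\eta\le1/(4K)$ keeps the trajectory in $[1/2,2]^d$. □

### 4.2 Convergence Analysis

Fix a good window and $\pi\in\mathcal R$, and put $\nu=2^{2B}\delta$. By Lemma 3(a) and (W1),

$$\|P_\sigma^k\Pi_\sigma-\Pi_\sigma\|\le C\mu_0\qquad(k\le2|J_0|).\tag{5}$$

We compare the trajectory with one smooth approximate solution for each word. A choice of *references* is a choice of functions $p^\sigma=E^\sigma y^\sigma$ with $\|y^\sigma\|\le4$. Given references, put

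$$w_t^\sigma=v_t-p^\sigma(t),\qquad u_t^\sigma=w_{t+1}^\sigma-w_t^\sigma,\qquad f^\sigma=(p^\sigma-p^\pi)'.$$

If the schedule uses $\sigma$ in block $t$, then $M^\sigma(t)w_t^\sigma=w_t^\sigma+u_t^\sigma+O(\delta)$. Applying $\Phi^\sigma_k(t+1)$ and using (3), we obtain, for $k\le2\tau$,

$$\Phi^\sigma_{k+1}(t)w_t^\sigma-\Phi_k^\sigma(t)w_t^\sigma=P_\sigma^ku_t^\sigma+O\big(\eta\|u_t^\sigma\|+\|w_t^\sigma\|/T_0+\nu\big).\tag{6}$$

The next lemma says that many rounds can occur only where all references have nearly the same velocity.

**Lemma 5.** *There is a polynomial $\Lambda$, independent of $N^*$ and $\mu_0$, such that the following holds for small $\mu_0$. For any references and any union $W$ of $\Lambda$ consecutive rounds, put*

$$\omega=\nu+\max_\sigma\Big(\sup_{t,t'\in W}\|f^\sigma(t)-f^\sigma(t')\|+\sup_W\|w^\sigma\|/T_0\Big).$$

*Then, for every $\sigma$, we have $\|f^\sigma\|\le\Lambda\omega$ on $W$ and $\|u^\sigma\|\le\Lambda\omega$ in the last round of $W$.*

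*Proof of Theorem 4.* Suppose that (4) fails. Group the rounds into *batches* of $\Lambda$ rounds. Let $\mathcal N(\mu)$ be the largest number of consecutive batches of total length at most $\mu T_0$. We bound $\mathcal N(\mu_0)$ by a polynomial independent of $N^*$, which gives a contradiction for large $N^*$. Consider a union $J$ of consecutive batches, and put $\mu=|J|/T_0$.

**Step 1: Choice of references.** For each $\sigma$, take a time $t$ in the last round of $J$ at which $\sigma$ is used. Start with $y^\sigma=0$ and repeatedly add $w_t^\sigma$ to $y^\sigma$. Each repetition multiplies $w^\sigma_t$ by $\mathrm{Id}-E^\sigma(t)$. By (W1) and (5),

$$\|\Pi_\sigma(\mathrm{Id}-E^\sigma(t))\|\le1/50.$$

Stop when the norm of $w_t^\sigma$ fails to halve or is at most $\nu$. Then $\|y^\sigma\|\le4$, and either $\|w_t^\sigma\|\le\nu$ or $\|\Pi_\sigma w_t^\sigma\|\le\|w_t^\sigma\|/25$. Summing (6) gives

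$$\|(\mathrm{Id}-\Pi_\sigma)w_t^\sigma\|\le C\tau(\|u_t^\sigma\|+\nu)+C\mu_0\|w_t^\sigma\|.$$

In both cases, therefore, $\|w_t^\sigma\|\le C\tau(\|u_t^\sigma\|+\nu)$.

**Step 2: Decay of transients.** Let $F=\max_\sigma\sup_J\|f^\sigma\|$. Let $U_i$ be $\nu$ plus the largest $\|u^\sigma\|$ from batch $i$ to the end of $J$. On that range, Step 1 gives $\|w^\sigma\|\le C|J|U_i$. Applying Lemma 5 to every run of $\Lambda$ rounds in the range yields

$$U_{i+1}\le C\Lambda(F+\mu U_i+\nu).$$

Take $C\Lambda\mu_0\le1/2$. Since $U_1\le C$, there is $i_0=O(B)$ such that $U_i\le C\Lambda(F+\nu)$ for $i\ge i_0$. We may assume that $J$ has more than $i_0$ batches.

Suppose that $F\le T_0\nu$. At the end of $J$, the trajectory is then within $C\Lambda2^{2B}\nu$ of every reference. By (W2), the references agree within $C2^{(2d+2)B}\nu$ on the whole window.

During a piece with word $\sigma$, the norm of $w^\sigma$ grows by a factor of at most $1+\eta$, plus $\nu$. A change of word adds at most the distance between two references. There are polynomially many pieces, so for small $\eta$ the trajectory stays within $2^{(2d+3)B}\nu$ of all references. By (W1), this gives (4), contrary to assumption. Hence $F>T_0\nu$, and in particular $\nu\le\mu F$.

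**Step 3: Location of short batches.** By (W2), the vector $(f^\sigma)_\sigma$ is within $C\mu F$ on $J$ of a vector polynomial $g$ of degree less than $2d$. For every batch $W$ after the first $i_0$, Lemma 5 gives

$$\sup_W\|g\|\le\Lambda|W|\sup_W\|g'\|+C\Lambda^2\mu F.\tag{7}$$

Let $Z$ be the set of complex zeros of the nonzero coordinates of $g$, so that $|Z|\le C$. Put $r=\min(|J|,\operatorname{dist}(W,Z))$. Factoring the coordinates of $g$ shows that, on $W$,

$$\|g'\|\le\frac{2d}{r}\|g\|,\qquad\|g\|\ge cF\,(r/|J|)^{2d}.$$

If $r\ge\mu^{1/(4d)}|J|$ and $\mu_0$ is small, the last term of (7) is at most half its left side. Then $|W|\ge r/(4d\Lambda)$. Each dyadic range of $r$ contains $O(\Lambda)$ such batches, so there are $O(\Lambda B)$ in all.

Every other batch meets one of $C$ intervals of length $2\mu^{1/(4d)}|J|$. For each of these intervals, at most two batches meet it without being contained in it. Consequently,

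$$\mathcal N(\mu)\le C\Lambda B+C\,\mathcal N\big(\mu^{1+1/(8d)}\big).$$

Since $\mathcal N(\mu)=0$ for $\mu<2^{-B}$, this recursion has depth $O(\log B)$. Thus $\mathcal N(\mu_0)\le\Lambda B^C$. □

## 5 Value Iteration for Regular Programs

In this section, we prove Theorem 2. When the values of the states are comparable, we rescale the program and call Algorithm 1. When they are far apart, we split it. Time is again counted in single steps.

A *subprogram* keeps a subset of the states and some of their rows, restricted to that subset. Every kept state must keep a row, and no kept row may vanish. There are boundedly many subprograms.

For a word $\sigma$ of a subprogram, let $\rho^\sigma(t)$ be the spectral radius of $M^\sigma(t)$. Let $\rho_*=\operatorname{opt}_\sigma\rho^\sigma$, over the words of that subprogram. For $\alpha\in\{1,1/2,\dots,2^{-B}\}$, put

$$R_\alpha^\sigma(t)=\alpha\big((1+\alpha)\mathrm{Id}-M^\sigma(t)/\rho^\sigma(t)\big)^{-1}.$$

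**Lemma 6.** *Let $\zeta_1\le\zeta$ be inverse polynomials. In polynomial time one can cut $[0,N]$, at block times, into intervals $I$ of the following kind. Either $I$ is a single block, or there is $H$ with $|I|/\zeta_1\le H\le2^B$ such that*

$$|\varphi(z)-\varphi(t_0)|\le\zeta|\varphi(t_0)|\qquad\text{for }|z-t_0|\le H,\quad t_0=\min I.\tag{8}$$

*Here $\varphi$ is the analytic continuation from $I$ of any entry of $M^a$, $M^\sigma$ or $R_\alpha^\sigma$, of any $\rho^\sigma$, or of any difference $\rho^\sigma-\rho^{\sigma'}$. The words range over all subprograms.*

Single blocks are solved directly, so fix an interval of the second kind. By (8), one word attains $\rho_*$ throughout $I$. Also, every $\log(\rho^\sigma/\rho^{\sigma'})$ is constant on the disc up to a factor $1+O(\zeta)$.

For each subprogram, let $\theta$ be a rational polynomial of degree $O(B)$ that approximates $\rho_*^{-1/q}$ with relative error $1/H$ for $|z-t_0|\le H/2$. A Taylor polynomial provides one. Multiplying all matrices by $\theta(t)$ changes no decision.

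A word is *balanced* for $(v,\alpha)$ if

$$|R_\alpha^\sigma(t_0)v-v|\le\sqrt\zeta\,v,\qquad|\rho^\sigma(t_0)/\rho_*(t_0)-1|\le\alpha.$$

Put $G=C_0B$, where $C_0$ is a large constant.

**Lemma 7.** *Suppose that the entries of $\log v$ differ by at most $2dG$, and put $D=\operatorname{diag}(v)$. Let $\sigma$ be balanced for $(v,\alpha)$, and let $T\le\min(\zeta/\alpha,|I|/q)$. If $\zeta$ is a sufficiently small inverse polynomial, one can compute a stochastic matrix $P$ such that*

$$\|D^{-1}\hat\Phi_k(z)D-P^k\|\le B^C\sqrt\zeta\qquad(k\le10T,\ |z-t_0|\le H/4).$$

*Here $\hat\Phi_k(z)$ is the product of $k$ consecutive blocks of $\sigma$ started at $z$, normalized in either of two ways: by dividing each block by $\rho^\sigma$, or by multiplying each step by $\theta$.*

Choose $\zeta$ so small that balanced words are tame enough for Theorem 3 with $c_0=6$.

---

**Algorithm 2** $\mathsf{Solve}$, for a subprogram on $I$ with current vector $v$

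Repeat the following *round* until the end of $I$.

1. Sort the entries of $\log v$ and find the largest gap between consecutive entries. With one state, the gap is $0$.
2. If the gap exceeds $2G$, split the states at this gap into an upper set and a lower set.
   - For upper states, keep the rows with a nonzero entry in the upper set.
   - For lower states, keep the rows with no such entry.
   - Run $\mathsf{Solve}$ on the two subprograms, always advancing the one that is behind.
   - End the round at the first block time when $\min_{\rm upper}\log v-\max_{\rm lower}\log v\le G$.
3. Otherwise, run Algorithm 1 once for each $\alpha$, using the matrices $\theta(t)D^{-1}M^a(t)D$ and the balanced words. Run it for $\lfloor\zeta/\alpha\rfloor$ blocks, or to the end of $I$ if that comes first. Keep the longest schedule. If all are empty, apply one $2^{-6B}$-greedy block.

---

We first check that splitting is valid. Regularity shows that a deleted row is not optimal at the splitting time, so every state keeps a row.

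When $\operatorname{opt}=\max$, a lower row with an upper entry would violate regularity, so only upper rows are deleted. When $\operatorname{opt}=\min$, an upper row with no upper entry would violate regularity, so only lower rows are deleted. In both cases, the deleted rows remain worse than the kept rows while the gap is at least $G/2$. During that time, the omitted entries of kept rows contribute a relative amount of at most $d2^{2B}e^{-G/2}$.

The gap falls by at most $O(B)\le G/2$ in one block. So, for large $C_0$, the combined schedule is $2^{-5B}$-greedy. Its trajectory is within logarithmic distance $2^{-4B}$ of the optimal one. The subprograms inherit regularity, with $2B$ in place of $B$, for as long as they are used.

By Lemma 3(c), Taylor expansion of logarithms and summation of polynomials, $\log v_t$ is approximated on residue classes by a computable piecewise polynomial. The end of a round in Line 2 can therefore be found by root isolation.

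### 5.1 Convergence Analysis

**Theorem 5.** *If $\zeta_1$ is a sufficiently small inverse polynomial, every call of Algorithm 2 on $I$ uses polynomially many rounds. The bound does not depend on $\zeta_1$.*

*Proof.* Induct on the number of states. By induction and Theorem 3, every round has polynomially many pieces. Suppose that a call completes $N_1$ rounds before the end of $I$. Let $K_1$ be their total number of pieces, where we also start a new piece whenever the splitting changes.

Multiply the program of this call by $\theta$, and let $\bar v$ be its optimal trajectory. Write $|y|_\circ$ for the distance from $y$ to the constant vectors. Consider the range from the start of some round to the end of round $N_1$. On this range, let $V\ge1/H$ be an upper bound for $|\log\bar v_{t+L}-\log\bar v_t|_\circ$.

**Step 1: Growth.** Let $\sigma$ be greedy at $(t,\bar v_t)$. Then $M^\sigma(t)\bar v_t=\lambda e^{O(V)}\bar v_t$ for a scalar $\lambda$. For a nonnegative matrix $M$ and a positive vector $v$, the inequalities $av\le Mv$ and $Mv\le bv$ bound the spectral radius below by $a$ and above by $b$, respectively. Applying this to $\sigma$ and to the other words gives $\rho^\sigma(t)=\lambda e^{O(V)}$ and $\rho_*(t)=\lambda e^{O(V)}$. After the normalization by $\theta$, it follows that

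$$\|\log\bar v_{t+q}-\log\bar v_t\|\le CV.\tag{9}$$

**Step 2: Rounds are long.** We show that every round in the range, except possibly the last, has length $\ell\ge c\zeta^2/V$.

In Line 2, the largest gap essentially halves during the round. Hence $\ell V\ge cG$, and $|\log\bar v_t|_\circ\le C\ell V$ throughout the round.

In Line 3, the claim is trivial if $V\ge\zeta^2/2$. Otherwise, consider the attempt with $V/\zeta\le\alpha<2V/\zeta$, and suppose that it halts at time $t$. Its current vector $v_t$ is proportional to $v$ up to factors $1+O(\zeta)$. Let $\sigma$ be greedy at $(t,v_t)$. As in Step 1,

$$M^\sigma(t)v_t/\rho^\sigma(t)=e^{O(V)}v_t,\qquad\rho^\sigma(t)/\rho_*(t)=1+O(V).$$

The Neumann series gives $R^\sigma_\alpha(t)v_t=(1+O(V/\alpha))v_t$. By (8), the word $\sigma$ is therefore balanced for $(v,\alpha)$. This contradicts the halt. So the attempt covers $\lfloor\zeta/\alpha\rfloor$ blocks, which proves the claim.

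A round of this second type starts with $|\log v|_\circ\le dG$. Thus, in both cases,

$$|\log\bar v_t|_\circ\le\Lambda V\ell\quad\text{throughout the round, where }\Lambda=CG/\zeta^2.\tag{10}$$

**Step 3: Shifting a piece.** Consider part of a piece, consisting of $k$ blocks from time $s$ to time $t$. Let $\Psi(j)$ be its matrix product when it is applied $j$ steps later, still within $I$. We claim that

$$\|\log\Psi(j)v_s-\log v_t\|\le C|j|(kV+1)/H.\tag{11}$$

For one block, or one step, this follows from (8) and Cauchy's estimate.

For a longer piece, the states are divided into subprograms, each running a balanced word $\sigma$ in Line 3. Consider one of them. Factor its product into $\hat\Phi_k$, normalized by $\rho^\sigma$, and a scalar. By Lemma 7 and Cauchy's estimate, shifting $\hat\Phi_k$ changes the result by a factor $1+O(|j|/H)$.

The scalar is the exponential of a sum of $k$ values of the function

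$$\lambda(z)=\log\big(\rho^\sigma(z)\theta(z)\cdots\theta(z+q-1)\big)=\log(\rho^\sigma/\rho_*)(z)+O(1/H),$$

where $\theta$ and $\rho_*$ belong to the calling program. By (9), this sum is $O(kV+1)$. Since $\log(\rho^\sigma/\rho_*)$ is nearly constant, $k|\lambda(z)|\le C(kV+1)$ for $|z-t_0|\le H/4$. Cauchy's estimate now gives (11) for the block-diagonal part of the product.

It remains to restore the omitted entries, which are nonnegative. Scale the matrices by the trajectory $v$. The omitted part of one block then has norm at most $2^{-5B}$, at every shift. A product of $k'$ block-diagonal factors has norm at most $C\exp(C|j|k'V/H)$. Expanding the full product shows that the omitted entries multiply our upper bound by at most $1+C2^{-4B}$. This proves (11).

**Step 4: Almost nonexpansive motion.** Put $Y_t=\log\bar v_{t+j}-\log\bar v_t$, and let $s\le t$. Take the schedule on $[s,t]$, using optimal single steps in incomplete blocks. It is also feasible on $[s+j,t+j]$. If $\operatorname{opt}=\max$, monotonicity, homogeneity and (11) give

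$$\min Y_t\ge\min Y_s-j\kappa,\qquad\kappa=C(V|I|+K_1)/H.$$

Shifting the schedule on $[s+j,t+j]$ backward gives $\max Y_t\le\max Y_s+j\kappa$. If $\operatorname{opt}=\min$, the two schedules exchange roles. In both cases, $|Y_t|_\circ\le|Y_s|_\circ+j\kappa$.

Together with (10), this verifies the hypotheses of Lemma 1. After a polynomial number of rounds, $V$ can therefore be replaced by

$$V/4+CB(\zeta_1V+K_1/H)\le V/2+CBK_1/H.$$

Initially $V\le CB$. After $O(B)$ repetitions, we may take $V=CBK_1/H$. Choose $N_1$ to exceed by two the polynomial number of rounds used so far. Neither $N_1$ nor the bound on $K_1$ depends on $\zeta_1$.

By Step 2, the next round has length at least $c\zeta^2H/(BK_1)$. For small $\zeta_1$ this exceeds $\zeta_1H\ge|I|$, a contradiction. □

*Proof of Theorem 2.* Choose $\eta$, $\zeta$ and $\zeta_1$ in that order. Run Algorithm 2 on the intervals of Lemma 6. The recursion has depth at most $d$, so Theorems 3 and 5 bound the time and the number of pieces by a polynomial. The schedule is $2^{-5B}$-greedy and has at most $2^B$ blocks, which gives the stated accuracy. □

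## 6 Conclusion

For fixed numbers of states and actions, nonstationarity does not force period-by-period computation. Discounted RMDPs can be solved to accuracy $\epsilon$ in time polynomial in the input length, $\log(1/\epsilon)$ and $|\gamma|\|c\|$, for every chain structure and both signs of $\gamma$.

The degree given by our proof is far too large for practical use, and the best possible degree is unknown. It also remains open whether $|\gamma|\|c\|$ can be replaced by its logarithm, and whether the number of actions can be made part of the input.

## A Proofs for Section 3

### A.1 Two Consequences of Fact 1

First, fix a multiple $p$ of $L$. For any points $y_i\in\mathbb R^n$ indexed by $\mathbb Z_p$,

$$\|y_L-y_0\|\le C_p\,\Xi(y),\qquad\Xi(y)=\max_{i,j}\big(\|y_{i+1}-y_{j+1}\|-\|y_i-y_j\|\big).\tag{12}$$

This is an error bound of Hoffman's type [9]. If $\Xi(y)=0$, then $y_i\mapsto y_{i+1}$ is a well-defined nonexpansive map, so $y_L=y_0$ by Fact 1. The function $\Xi$ is nonnegative, and it is linear on each of finitely many polyhedral cones that cover the space. Choose $C_p$ so that (12) holds on finite generating sets of these cones. The triangle inequality extends it to the cones.

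Second, for all $C_1,\varepsilon>0$ there is $k_1$ with the following property. Suppose that $Y_0,\dots,Y_{k_1}\in\mathbb R^n$ lie within distance $C_1$ of $Y_0$, and that

$$\|Y_{i+k}-Y_i\|\le\|Y_{i'+k}-Y_{i'}\|+k/k_1\qquad(i'\le i).$$

Then

$$\|Y_{k_1}-Y_{k_1-L}\|\le\varepsilon.\tag{13}$$

Otherwise, take counterexamples with $Y_0=0$ and $k_1\to\infty$, and pass to a pointwise limit. The limit is a bounded orbit of a nonexpansive map on its closure. It satisfies $\|Y_{i+L}-Y_i\|\ge\varepsilon$ for all $i$, contrary to Fact 1.

### A.2 Proof of Lemma 1

*Proof.* We first prove the following claim for a small constant $c$.

*Suppose that $a_L\le V'$ from time $t$ on, that $\kappa\le cV'/B$, and that $a_{SL}(t)\le cSV'$ for an integer $S\ge1/c$. If the interval contains $[t,t+CBS]$, then $a_L\le V'/2$ from time $t+CBS$ on.*

Put $Y_i=y_{t+iL}$ and $A_k(i)=\|Y_{i+k}-Y_i\|$. Let $h=\lfloor\min(k,S-k)/(2n)\rfloor$, and suppose that $h\ge1$.

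As in the proofs of period bounds [12, 13], we label each distance by a signed coordinate that attains it. Among the distances $A_k(i+rh)$ with $0\le r\le2n$, two have the same label $\phi$. Let their starting indices be $i_1<i_2$, and put $e=i_2-i_1\in[h,2nh]$. Then

$$\begin{aligned}A_k(i_1)+A_k(i_2)&=\phi(Y_{i_2+k}-Y_{i_1})+\phi(Y_{i_1+k}-Y_{i_2})\\&\le A_{k+e}(i_1)+A_{k-e}(i_2).\end{aligned}$$

By hypothesis (i),

$$A_k(i+S)\le\tfrac12A_{k+e}(i)+\tfrac12A_{k-e}(i)+Ck\kappa.\tag{14}$$

Iterating (14) defines a martingale $k\mapsto k\pm e$ in $[0,S]$. Stop it when it is within $2n$ of an endpoint. Before it stops, $e\ge\min(k,S-k)/(4n)$.

The function $\psi(k)=\sqrt{k(S-k)}$ satisfies $\psi''=-S^2/(4\psi^3)$. Hence each step reduces the conditional expectation of $\psi$ by a constant factor. After $CB$ steps, the walk has stopped except with probability $2^{-B}$. Started from $k$, it stops near $S$ with probability at most $2k/S$. Since $A_k\le kV'$, we obtain

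$$A_k(CBS)\le(2n+1)V'+\frac{2k}{S}A_S(0)+CBk\kappa.$$

Take $C_1=2n+2$ in (13). Given $\varepsilon$, and hence $k_1$, choose $c$ so small that the right side is at most $C_1V'$ for all $k\le k_1$. Then (13), applied to $Y/V'$, gives $a_{L^2}(t')\le\varepsilon V'$ at some time $t'\le t+CBS$.

Apply (12) with $p=L^2$ to $y_{t'},\dots,y_{t'+p-1}$. For these points, $\Xi\le\varepsilon V'+p\kappa$. Thus $a_L(t')\le V'/4$ for small $\varepsilon$ and $c$. Hypothesis (i) now proves the claim.

Let $V'\ge\max(\vartheta V,CB\kappa)$ be the current bound on $a_L$, and put $M=\lceil C\Lambda/\vartheta\rceil$. In any group of $M(B+1)$ consecutive rounds, $M$ have lengths in a common range $[\ell,2\ell)$. Choose times $t\equiv t'\pmod L$ in the first and last of these. Then

$$t'-t\ge(M-2)\ell,\qquad\|y_{t'}-y_t\|\le4\Lambda V\ell+\kappa(t'-t).$$

So $S=(t'-t)/L$ satisfies the inequalities required by the claim.

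Among $CB(B+1)$ consecutive groups, $CB$ give values of $S$ within a factor two of each other. The first of these is followed by enough time to apply the claim. The bound therefore halves within $CB^3M$ rounds. Repeating this at most $\lceil\log_2(1/\vartheta)\rceil$ times proves the lemma. □

### A.3 Proof of Lemma 2

*Proof.* Return to single steps, put $p=qL$, and let $\varepsilon$ be a small constant. We may assume $\omega\le\varepsilon$.

**Step 1: Reduction to a cyclic inequality.** Apply optimal steps within each block to the polynomial starting vectors $\xi+b_k$. The optimality of a rule is decided by the signs of $O(1)$ polynomials of degree $O(D)$. So there is a subinterval, of length a large constant times $D^2$, on which one can use rules $a_i$ that depend only on $i=t\bmod p$. The resulting vectors are polynomials $\phi_i(t)$, $i\in\mathbb Z_p$, with $\phi_{qk}=\xi+b_k$.

Choose a point of this subinterval far from the zeros of the following polynomials: the entries of $M^a$, of $\phi_i$, of $\phi_i-\phi_j$, and of $\phi_{i+1}(t+1)-M^a(t)\phi_i(t)$. On $3p$ steps around this point, each of them is constant up to a factor $1\pm\varepsilon$. Consequently, at a single time $t$ and for all $i$,

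$$\phi_{i+1}(t+1)=e^{O(\omega)}M^{a_i}(t)\phi_i(t)=e^{O(\omega)}\operatorname*{opt}_aM^a(t)\phi_i(t).\tag{15}$$

Put $Y_i^j=\log\phi_{i+j}(t)-\log\phi_i(t)$ and $\|Y^j\|=\max_i\|Y^j_i\|$. Replacing $t$ by $t+1$ changes $Y^j$ by $O(\varepsilon\|Y^j\|)$. By (15), nonexpansiveness and (12), we have $\|Y^L\|\le C\varepsilon$.

Let $P_i$ be the stochastic matrix with rows proportional to $M^{a_i}(t)(x,y)\phi_i(t)(y)$. Apply rule $a_i$ to $\phi_{i+j}$, and use $\log(P_ie^Y)=P_iY+O(\|Y\|^2)$. If $\operatorname{opt}=\max$, this gives

$$Y_{i+1}^j\ge P_iY_i^j-C\varepsilon\|Y^j\|-C\omega\qquad\text{whenever }L\mid j.\tag{16}$$

If $\operatorname{opt}=\min$, replace $Y$ by $-Y$. It suffices to show that (16) forces $\|Y^q\|\le C\omega$ when $\varepsilon$ is small.

**Step 2: Passage to a limit.** Suppose not. Take a sequence of examples with $\varepsilon\to0$ and $\omega/\|Y^q\|\to0$. For $r=1,\dots,d$ and $j\in L^r\mathbb Z_p$, the ratios $Y^j/\|Y^{L^r}\|$ are bounded. Pass to limits $y^{r,j}$, and to limits of the $P_i$.

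Consider the Markov chain that moves from $(i+1,x)$ to $(i,x')$ with probability $P_i(x,x')$. By (16), every $y^{r,j}$ is superharmonic for this chain. It is therefore constant on each recurrent class, and it attains its minimum on one of them.

Let $\Theta_r(i,x)$ be the function $j\mapsto y_i^{r,j}(x)$. For $k\in L^r\mathbb Z_p$, the definition of $Y$ gives

$$\Theta_r(i+k,x)(j)=\Theta_r(i,x)(j+k)-\Theta_r(i,x)(k).\tag{17}$$

Since $\mathbb Z_p$ is finite, $\Theta_r(i+k,x)=\Theta_r(i,x)$ holds exactly when $\Theta_r(i,x)$ has period $k$.

Follow a path in a recurrent class, observing it every $L^r$ steps. Some state repeats within $d$ such moves. Since every integer up to $d$ divides $L$, the function $\Theta_r$ of that class has period $L^{r+1}$.

**Step 3: Counting states.** Fix $r$. The function $y^{r,L^r}$ has norm one and sum zero, so it is negative on some recurrent class. Take points $(0,x)$ and $(-L^r,x')$ in that class. For $s<r$, Step 2 gives

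$$\Theta_s(0,x)=\Theta_s(-L^r,x')=\Theta_s(0,x').$$

For $s=r$ the second equality fails, because $\Theta_r(-L^r,x')$ is zero at $0$ and negative at $L^r$.

So the partition of the states by $\Theta_1(0,\cdot),\dots,\Theta_r(0,\cdot)$ is strictly finer than the partition for $r-1$. At $r=d$ it has at least $d+1$ classes, which is impossible. □

## B Proofs for Section 4

### B.1 Proof of Lemma 3

*Proof.* **Part (a).** Put $A=P_\sigma^L$. Its eigenvalues satisfy $|1-\lambda|\le C(1-|\lambda|)$. This is a version of a classical sector bound [6], and we include a proof.

Every eigenvalue of modulus one of a stochastic matrix of order at most $d$ is an $L$th root of unity. By compactness, $|\arg\mu^L|\le1$ for every eigenvalue $\mu$ of such a matrix with $|\mu|\ge1-c$. If $\mu$ is an eigenvalue of $P_\sigma$, apply this to all powers $\mu^k$ with $k\le c/(1-|\mu|)$. This gives $|\arg\mu^L|\le C(1-|\mu|)$, as required.

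Let $\psi$, of degree $r\ge1$, be the factor of the characteristic polynomial of $A$ whose roots satisfy $1-|\lambda|\le1/\tau_+$. The other roots have modulus at most $1-1/\tau_-$. The bounded sequence $\psi(A)A^k$ obeys the linear recurrence with those other roots. Its norm is therefore at most $2^{-dB}$ for $k\ge k_0=CB\tau_-$.

Put $m_i=\sup_{k\ge k_0}\|(A-\mathrm{Id})^iA^k\|$. Expanding $\psi$ around $1$ gives

$$m_r\le C\sum_{i<r}\tau_+^{i-r}m_i+2^{-dB}.$$

Telescoping gives $m_{i+1}\le2m_i/h+hm_{i+2}$ for every integer $h\ge1$. Hence $m_{i+1}^2\le Cm_im_{i+2}$, and so $m_i\le Cm_r^{i/r}$. It follows that $m_r\le C\tau_+^{-r}$ and $m_1\le C/\tau_+$.

**Part (b).** Normalize $\|x_s\|=1$, and put $b=c_1B$. We prove $\|\nabla^kx\|\le M_k=2(C_2b/\tau_+)^k$ by induction on $k$, for a large constant $C_2$. For $k=0$, this holds on $[s,s+10T]$ by (3).

Apply the discrete Leibniz rule to $x_{t+h}=\Phi_h^\sigma(t)x_t$. Wherever the lower-order bounds hold,

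$$\|\nabla^kx_{t+h}-P_\sigma^h\nabla^kx_t\|\le\eta\|\nabla^kx_t\|+\sum_{i=1}^k(kL/T)^iM_{k-i}.$$

Let $h_0=O(B\tau_-)$ be a multiple of $L$ large enough for part (a). Let $h$ range over the multiples of $L$ in $[h_0,h_0+\tau_+/b]$. These powers $P_\sigma^h$ differ by at most $1/8$. The average of $\nabla^kx_{t+h}$ over this range telescopes, and has norm at most $CbM_{k-1}/\tau_+$. Hence

$$\|\nabla^kx_{t+h_0}\|\le\tfrac12\|\nabla^kx_t\|+CbM_{k-1}/\tau_+.$$

Starting from the trivial bound $2^{k+1}$, we reach $M_k$ after $O(B^2)$ repetitions. Each order shortens the valid range by $O(B^3\tau_-)$ on the left and by $\tau_+/b+O(1)$ on the right. This proves (b).

**Part (c).** We first evaluate $\Phi_k^\sigma$, using $\Phi^\sigma_{2k}(z)=\Phi^\sigma_k(z+k)\Phi^\sigma_k(z)$. Represent $\Phi_k^\sigma$ by a polynomial of degree $D$ on the disc of radius $20T-k$ centered in $I$, truncating after each multiplication. By (3) and Cauchy's estimate, each doubling multiplies the error by $O(D)$ and adds $O(2^{-D})$. There are $O(B)$ doublings. So any $x_t$ can be computed to polynomially many bits in polynomial time.

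Next consider times with $t-s\in[\ell,2\ell]$. If $\ell\le B^C$, use single points. Otherwise, take the largest critical scale $\tau_-$ with $B^C\tau_-\le\ell$. By (b), Newton interpolation of degree less than $b$ has error at most $\delta$ on each residue class of an interval of length $\tau_+/B^2$. Since $\ell<B^C\tau_+$, polynomially many such intervals suffice.

If $\tau_+<\tau$ for this pair of scales, use instead the nearest lower pair for which (b) applies, or single points if there is none. This loses a polynomial factor a bounded number of times. □

### B.2 Proof of Lemma 4

*Proof.* Cut the interval into polynomially many parts, each a single block or of length at most $\tau_+/B^2$. Consider a part longer than $\tau$. For each $\sigma$, let $X_t$ be the matrix solution started from the identity $\tau$ blocks before this part.

By Lemma 3(b), polynomials $X^{[i]}$ of degree $O(B)$ approximate $X_t$ within $\delta$ for $t\equiv i\pmod L$. The polynomial $X^{[i+1]}(t+1)-M^\sigma(t)X^{[i]}(t)$ is then $O(\delta)$ on that residue class. Since $\tau$ is much larger than the square of its degree, Markov's inequality makes it $O(\delta)$ on the whole part.

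Put $E^\sigma=L^{-1}\sum_iX^{[i]}$. The first inequality in (W1) follows. By (3), Lemma 3(a) and Markov's inequality,

$$\|E^\sigma-\Pi_\sigma\|\le\eta+\delta+C/B^2+CB^2/\tau\le1/100.$$

For fixed words and a fixed coordinate, the functions $f$ in (W2) form a space of polynomials of dimension $r\le2d$. Let $W_k$ be the Wronskian of the first $k$ elements of a basis, with $W_0=1$. By the classical factorization [14], the space is annihilated by

$$(\partial-h_r)\cdots(\partial-h_1),\qquad h_k=W_k'/W_k-W_{k-1}'/W_{k-1}.$$

At distance $\varrho$ from all zeros of these Wronskians, $|h_k^{(j)}|\le CB\varrho^{-j-1}$ for $j\le r$. Put $T_0=\min(\varrho/B^2,\tau_+/B^2)$, and take a window of length at most $\max(1,\lfloor\mu_0T_0\rfloor)$ at that point. On every such window longer than $\tau$,

$$|f^{(r)}|\le\sum_{k<r}T_0^{k-r}|f^{(k)}|.\tag{18}$$

There are $O(B)$ zeros and $O(B)$ dyadic ranges of distance, so polynomially many windows suffice.

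On a subinterval $J$, (18) and Gronwall's inequality show that $\sum_{k<r}|J|^k|f^{(k)}|$ varies by at most a constant factor. The Taylor polynomial of degree less than $r$ therefore approximates $f$ within $C|J|/T_0$ times this sum. In particular, the sum is comparable to $\sup_J|f|$. This gives the first statement of (W2). Comparing the sums for $J$ and $J_0$ gives the second. □

### B.3 Proof of Lemma 5

*Proof.* Write $w=w^\pi$. Let $g^\sigma$ be the value of $f^\sigma$ at a fixed point of $W$, so that

$$w^\sigma_{t+j}-w^\sigma_t=w_{t+j}-w_t-jg^\sigma+O(j\omega).$$

Define $\mathsf D(h)=\max_\sigma\|(\mathrm{Id}-\Pi_\sigma)(h-g^\sigma)\|$. On the range under consideration, let $U$ bound every $\|u^\sigma\|$. Then $\|g^\sigma\|\le2U+\omega$.

**Step 1: A comparison inequality.** Let $s\le t$ and $\|h\|\le CU$. If $[s,t+j]$ meets $K'$ pieces, we claim that

$$\|w_{t+j}-w_t-jh\|\le\|w_{s+j}-w_s-jh\|+CK'j\big(\mathsf D(h)+\mu_0U+\omega\big).\tag{19}$$

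Suppose that $\operatorname{opt}=\max$ and that $[s,t]$ lies in one piece, with word $\sigma$. This word is also feasible $j$ blocks later, and the schedule is $\delta$-greedy. So (W1) and (3) give

$$w^\sigma_{t+j}-w^\sigma_t\ge P_\sigma^{t-s}(w^\sigma_{s+j}-w^\sigma_s)-Cj(\eta U+\omega).$$

By (5), $P_\sigma^{t-s}$ moves $h-g^\sigma$ by at most $C(\mathsf D(h)+\mu_0U+\omega)$. Subtract $j(h-g^\sigma)$ and concatenate the pieces. This bounds the smallest coordinate of $w_{t+j}-w_t-jh$ from below.

The pieces of $[s+j,t+j]$ bound the largest coordinate from above in the same way. For $\operatorname{opt}=\min$, exchange the two arguments. This proves (19).

**Step 2: One slow round.** We claim that for each inverse polynomial $\vartheta$ there is an inverse polynomial $\chi$ with the following property. *If $\mu_0\le\chi$ and $\omega\le\chi U$, then any run of $\lceil\chi^{-2}\rceil$ rounds contains a round in which every $\|u^\sigma\|\le\vartheta U$.*

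The $u^\sigma$ are bounded by a constant, so we may assume $\vartheta U\le C$. Let $D'\le\tau/2$ be the polynomial interval length required by Lemma 2. Put

$$\chi_0=\frac{\vartheta}{B^2D'K_0},\qquad\chi_{i+1}=\chi_i^{20},\qquad\chi=\chi_{d+1}.$$

If $\sigma$ is used at times $t$ and $t'$, then (6) gives $\Phi_k^\sigma(t)w^\sigma_t-w^\sigma_t=O(\tau U)$ for $k\le2\tau$, and likewise at $t'$. Subtract these relations, use (3), and average over $\tau\le k<\tau+L$. Every round uses every word. Hence, for arbitrary $t<t'$ in rounds of lengths $\ell,\ell'$,

$$\|(\mathrm{Id}-\Pi_\sigma)(w_{t'}-w_t-(t'-t)g^\sigma)\|\le CU(\ell+\ell')+C\chi U(t'-t).\tag{20}$$

The run contains $1/\chi$ rounds whose lengths are within a factor two of each other. Let $h_0$ be the average increment of $w$ between the first and last of them. By (20), $\mathsf D(h_0)\le C\chi U$.

The linear map $h\mapsto((\mathrm{Id}-\Pi_\sigma)h)_\sigma$ has at most $d$ singular values. So some interval $(\chi_{i+1},\chi_i)$ with $i\le d$ contains none of them. Let $\mathcal V$ be spanned by the right singular vectors with singular values at most $\chi_{i+1}$.

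We apply Lemma 1 to $w_t-th_0$, in the seminorm $\operatorname{dist}(\cdot,\mathcal V)$, on the first $\lceil\chi_i^{-13}\rceil$ rounds. For hypothesis (i), use (19) with $h=h_0+h'$, where $jh'$ is a point of $\mathcal V$ nearest to $w_{s+j}-w_s-jh_0$. Then $\|h\|\le CU$ and $\mathsf D(h)\le C\chi_{i+1}U$, so we may take $\kappa=\chi_i^5U$ and $V=CU$. Hypothesis (iii) follows from (20), with $C/\chi_i$ in place of $\Lambda$.

Lemma 1, with $\chi_0$ in place of $\vartheta$, now gives a vector $h$ and a time $t$ such that

$$\mathsf D(h)\le C\chi_{i+1}U,\qquad\|w_{t+L}-w_t-Lh\|\le C\chi_0U.$$

By (19), the second bound persists for the next three rounds. On $D'$ consecutive blocks, therefore,

$$v_t=p^\pi(t)+th+b_{t\bmod L}+O(D'\chi_0U)$$

for constant vectors $b_i$. Lemma 2 gives $\|w_{t+1}-w_t-h\|\le CD'\chi_0U$ there. By (19), this bound persists through the following round. In that round, $u^\sigma=h-g^\sigma+O(D'\chi_0U)$.

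Take a time in that round when $\sigma$ is used, and sum (6) over $\tau\le k<\tau+L$. By Lemma 3(b), the left side is $O(\omega)$. Thus $\|\Pi_\sigma u^\sigma\|\le C\chi U$ at that time. Since $\mathsf D(h)$ is small, $\|h-g^\sigma\|\le CD'\chi_0U$. Hence $\|u^\sigma\|\le\vartheta U$ throughout the round, as claimed.

**Step 3: Iteration.** The condition $\omega\le\chi U$ can always be met by replacing $U$ with $U+\omega/\chi$. Put $\bar g=\max_\sigma\|g^\sigma\|$.

Divide $W$ into runs of the length required for $\vartheta=1/8$. Let $U_k$ be the largest $\|u^\sigma\|$ in run $k$. Start from the slow round of run $k$, and apply (19) with $h=0$ and $j=1$. For small $\mu_0$, this gives

$$U_{k+1}\le U_k/2+\Lambda_1(\bar g+\omega),$$

where $\Lambda_1$ is polynomial. After $O(B)$ runs, every $\|u^\sigma\|$ is therefore at most $3\Lambda_1(\bar g+\omega)$.

Apply Step 2 once more, with $\vartheta=1/(24\Lambda_1)$. Since $g^\sigma=u^\pi-u^\sigma+O(\omega)$, we obtain $\bar g\le\bar g/4+\Lambda_2\omega$ for a polynomial $\Lambda_2$. Both conclusions follow for a sufficiently large polynomial $\Lambda$. □

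## C Proofs for Section 5

### C.1 Proof of Lemma 6

*Proof.* There are polynomially many functions $\varphi$. Each is continuous on the real time range and satisfies an equation $\sum_{i\le C}c_i(t)\varphi^i=0$. The coefficients are rational polynomials of polynomial size, computable by resultants. We may take the equation to be square-free in $\varphi$.

Let $Z$ contain the zeros of all nonzero coefficients and of all discriminants. Consider a disc of radius $\operatorname{dist}(t_0,Z)/B^C$ around $t_0$. On it, the roots of each equation are distinct analytic functions, so $\varphi$ continues as one of them. Every nonzero coefficient has constant modulus up to a factor two.

A nonzero root has modulus within a constant factor of one of the numbers $|c_i/c_j|^{1/(j-i)}$, because the two largest terms of its equation must be comparable. By connectedness, its modulus varies by at most a constant factor on the disc. Shrinking the radius by a factor $c\zeta$ gives (8), by Cauchy's estimate.

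Let $H$ be this radius, capped at $2^B$. Advance by the largest number of blocks that fit in $\zeta_1H$ steps, or by one block if none fits. The set $Z$ has polynomial size, and only $O(B)$ dyadic ranges of distance matter. The number of intervals is therefore polynomial. □

### C.2 Proof of Lemma 7

We use the following theorem of Chattopadhyay, Hatami, Reingold and Tal [4]; see also [7, Theorem 3.2].

**Fact 2.** *Let $h:\{-1,1\}^r\to\{0,1\}$ be computed by an oblivious read-once branching program of fixed width $w$. Then its Fourier coefficients satisfy $\sum_{|S|=i}|\hat h(S)|\le O(\log r)^{wi}$ for every $i\ge1$.*

*Proof of Lemma 7.* **Step 1: Relative perturbations of a Markov chain.** Let $P$ be stochastic, with nonzero entries at least $2^{-O(B)}$. Let $Q_1,\dots,Q_k$, where $k\le2^{O(B)}$, be complex matrices with row sums one and

$$|Q_i(x,y)-P(x,y)|\le\varepsilon P(x,y).$$

We claim that, for a sufficiently small inverse polynomial $\varepsilon$,

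$$\|Q_k\cdots Q_1-P^k\|\le B^C\varepsilon.\tag{21}$$

Sample a transition from $x$ by considering its possible successors in turn, leaving a most likely successor for last. Under $P$, each conditional acceptance probability $a$ before the last is at most $1/2$. Under $Q_i$, the corresponding ratio is $a(1+O(\varepsilon))$.

Realize acceptance as the conjunction of one special coin and an event of dyadic probability $2a(1+O(\varepsilon))$. That event is decided by comparing $O(B)$ fair bits with a constant, which takes bounded width. Use separate coins for every time, state and successor.

An entry of $Q_k\cdots Q_1$ and the same entry of $P^k$ are now values of the multilinear extension of one branching program. This program has bounded width $w$ and length $2^{O(B)}$. Both evaluation points have all coordinates $O(\varepsilon)$, since only the special coins need a (possibly complex) bias. By Fact 2, the two values differ by at most

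$$2\sum_{i\ge1}(C\varepsilon)^i(CB)^{wi}\le B^C\varepsilon.$$

**Step 2: Rescaling.** Put $\hat M=M^\sigma/\rho^\sigma$ and $g(z)=R_\alpha^\sigma(z)v$. The matrix $R_\alpha^\sigma(t_0)$ is nonnegative. So (8) and balance give $g(z)=(1+O(\sqrt\zeta))v$ on the disc. The definition of $R^\sigma_\alpha$ gives

$$\hat Mg=(1+\alpha)g-\alpha v=(1+O(\alpha))g.$$

Define

$$Q(z)(x,y)=\frac{\hat M(z)(x,y)\,g(z)(y)}{(\hat M(z)g(z))(x)},\qquad P=Q(t_0).$$

The matrices $Q(z)$ satisfy the hypotheses of Step 1 with $\varepsilon=O(\sqrt\zeta)$. By Cauchy's estimate, for $|z-t_0|\le H/3$,

$$\operatorname{diag}(g(z+q))^{-1}\hat M(z)\operatorname{diag}(g(z))=Q(z)+O(\alpha+1/H).$$

By (21), all partial products of the matrices $Q$ have norm at most two. The additive errors therefore change a product of $k\le10T$ factors by $O(T(\alpha+1/H))=O(\zeta)$. Replacing $g$ by $v$ at the two ends costs $O(\sqrt\zeta)$. This proves the bound for the normalization by $\rho^\sigma$.

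By (8) and balance, the normalization by $\theta$ differs from it by a scalar factor $1+O(\alpha+1/H)$ per block. The same bound therefore holds for both normalizations. □
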